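# ON THE BEST POSSIBLE RATE OF MONOTONE SECANT METHODS WITH NON-NEGATIVE INVERSE JACOBIAN APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The Broyden-like method of Sen, Chattopadhyay and Saha keeps the inverse Jacobian approximations non-negative and the iterates increasing. We bound the speed of every secant method with these two properties, whatever its update and step lengths. Consider a nonsingular linear system in at least two unknowns whose matrix has positive entries, with largest cross ratio $K^2$. Unless the first step points exactly at the solution, finite termination and superlinear convergence are impossible. Apart from that exception, the infimum of the componentwise convergence factors is exactly $2/(K+1)$, and the convergence factor in norm is at least $K^{-3/2}$. The latter bound is attained, up to an absolute constant, by matrices of order $O(\log K)$ with $K\to\infty$. Among nonsingular non-negative matrices, superlinear convergence is obstructed exactly for those without a zero entry. For nonlinear systems with a positive Lipschitz Jacobian we obtain a linear lower bound over logarithmically many steps.

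**KEY WORDS AND PHRASES.** Broyden's method, monotone convergence, M-matrix, Hilbert's projective metric, lower bound.

**2020 AMS SUBJECT CLASSIFICATION CODE.** 65H10, 65F10, 15B48.

## 1. INTRODUCTION.

Let $F:D\subset R^m\to R^m$, $m\ge2$, be isotone in the componentwise ordering, and let $x^*$ solve
$$F(x)=0. \tag{1.1}$$
A secant method for (1.1) computes
$$x_{n+1}=x_n-\gamma_nH_nF(x_n),\qquad \gamma_n>0, \tag{1.2}$$
with matrices that obey
$$H_{n+1}y_n=s_n,\qquad s_n=x_{n+1}-x_n,\quad y_n=F(x_{n+1})-F(x_n). \tag{1.3}$$

Without sign restrictions such methods are fast. Broyden's method [1] with $\gamma_n=1$ is locally superlinear [2]. Gay [3] proved that it solves a nonsingular linear system within $2m$ steps, and that it is locally $2m$-step quadratic on smooth nonlinear systems. Mannel [4] lowered this count for partly linear systems, and Lin, Ye and Zhang [5] gave explicit superlinear rates. Calamai and Moré [6] showed that local superlinear convergence survives when the update respects entrywise bounds which the Jacobian itself satisfies.

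Monotone iterations have the merit that each iterate bounds the solution. Their theory for Newton-like and regula falsi methods is found in Ortega and Rheinboldt [7], Alefeld [8] and Schneider [9]. Sen, Chattopadhyay and Saha [10] brought this idea to Broyden's update. For isotone $F$ they keep $B_n=H_n^{-1}$ an M-matrix, so that $H_n\ge0$, and choose $\gamma_n$ so that $x_n$ increases to $x^*$. Their Theorem 3.1 asserts linear convergence, and their Theorem 3.3 asserts superlinear convergence under a further condition.

We ask how much better updates or step lengths could achieve in this setting. The inverse of a positive matrix has negative entries, so $H_n\ge0$ cannot converge to it. This alone settles nothing. By Dennis and Moré [11], superlinear convergence requires accuracy on only one vector per step, and a non-negative diagonal matrix can send $-F(x_n)$ exactly to $x^*-x_n$. The obstruction arises when non-negativity is combined with (1.3). The search direction can then correct only a fixed fraction of its angular error at each step, while a long step magnifies what remains.

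Let $F(x)=A(x-x^*)$, where $A$ is nonsingular with positive entries and largest cross ratio $K^2$. Consider all sequences (1.2), (1.3) with $H_n\ge0$ and $x_n\le x^*$ whose first step is not a multiple of $x^*-x_0$. We prove the following.

(a) If $x^*-x_{n+1}\le q(x^*-x_n)$ for all large $n$, then $q\ge2/(K+1)$. This constant is best possible for every such $A$.

(b) The error in norm is at least a positive multiple of $K^{-3n/2}$. The factor $K^{-3/2}$ is best possible up to an absolute constant when the dimension is unrestricted. For $m=2$ the best constant is $2/(K+1)$.

(c) If instead $A\ge0$ is nonsingular and has a zero entry, some such sequence converges superlinearly.

The lower bounds hold even if $H_n$ and $\gamma_n$ are chosen with knowledge of $A$ and $x^*$. In this they differ from recent sharp results for particular updates, such as [12] for BFGS and [13] for the Barzilai–Borwein method. We know of no earlier lower bound for the present class. Our tool is Birkhoff's contraction theorem [14], in the strengthened form given by Cohen and Fausti [15].

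The definitions and three lemmas are in section 2. The lower bounds, including one for nonlinear $F$, are proved in section 3. Section 4 describes a procedure for building sequences with M-matrices $B_n$, and section 5 applies it to show sharpness. Section 6 discusses the hypotheses and the limits of the results.

## 2. MATHEMATICAL PRELIMINARIES.

We write $u(i)$ for the $i$th component of $u$. Inequalities between vectors or matrices, and products and quotients of vectors, are taken entrywise. In particular $u>0$ means that every component is positive. The norm is the $\ell^1$ norm. We put
$$e_n=x^*-x_n,\qquad r_n=-F(x_n),$$
so that $r_n=y_n+r_{n+1}$.

**DEFINITION 2.1.** A *monotone secant sequence* is a sequence satisfying (1.2) and (1.3) with $H_n\ge0$ and $x_n\le x^*$ for all $n\ge0$. It is *oblique* if $s_0$ is not a scalar multiple of $e_0$.

Since $F$ is isotone, such a sequence has $r_n\ge0$ and $s_n\ge0$. We do not require $H_n$ to be nonsingular.

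**DEFINITION 2.2.** An *M-matrix* is a nonsingular matrix with non-positive off-diagonal entries and a non-negative inverse.

**DEFINITION 2.3.** For $u,v>0$ let
$$\delta(u,v)=\left(\frac{\max_i u(i)/v(i)}{\min_i u(i)/v(i)}\right)^{1/2}.$$

Then $2\log\delta$ is Hilbert's projective metric. The function $\delta$ is symmetric, is unchanged by positive scaling of either argument, and equals $1$ only on parallel vectors. It satisfies $\delta(u,w)\le\delta(u,v)\delta(v,w)$.

**DEFINITION 2.4.** For $A=(a_{ij})>0$ let
$$K(A)=\max_{i,j,k,l}\left(\frac{a_{ik}a_{jl}}{a_{il}a_{jk}}\right)^{1/2}.$$

If $A$ is nonsingular then $K=K(A)>1$. Birkhoff's contraction coefficient of $A$ is $(K-1)/(K+1)$. The first lemma is known: part (ii) is a form of [15, Theorem 2.6]. We include a short proof.

**LEMMA 2.1.** Let $A>0$ and $K\ge K(A)$, and let $u,v\ge0$ be nonzero.

(i) $\delta(Au,Av)\le K$.

(ii) If $av\le u\le bv$ with $a>0$, and $\lambda^2=b/a$, then $\delta(Au,Av)\le\dfrac{K\lambda+1}{K+\lambda}$.

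**PROOF.** Multiply $a_{ik}a_{jl}\le K^2a_{jk}a_{il}$ by $u(k)v(l)$ and sum over $k,l$. This gives (i).

For (ii) we may assume that $u$ and $v$ are not parallel. Then $v=w+w'$ and $u=aw+bw'$ with nonzero $w,w'\ge0$. With $t_i=(Aw')(i)/(Aw)(i)$ we have
$$\frac{(Au)(i)}{(Av)(i)}=a\,\frac{1+\lambda^2t_i}{1+t_i},$$
which increases with $t_i$. By (i), all $t_i$ lie in $[t,K^2t]$, where $t=\min t_i$. Hence
$$\delta(Au,Av)^2\le\frac{(1+\lambda^2K^2t)(1+t)}{(1+K^2t)(1+\lambda^2t)}=\frac{S+1+\lambda^2K^2}{S+K^2+\lambda^2},\qquad S=\frac1t+\lambda^2K^2t.$$
The last quotient is non-increasing in $S$, and $S\ge2\lambda K$. This gives (ii). ∎

For $K>1$ we put
$$g(\lambda)=\frac{\lambda(\lambda+K)}{K\lambda+1},\qquad \rho=\frac{3K^2+1}{(K^2+1)^2},\qquad \sigma=\frac{3K^2+1}{2K(K^2+1)}. \tag{2.1}$$
Note that $\rho<1$, and that $g(\lambda)\ge1$ for $\lambda\ge1$.

**LEMMA 2.2.** Let $r=y+r'$ with $y,r'>0$. Let $\alpha$ and $\beta$ be the least and greatest components of $r'/r$. Put $\mu=\delta(r,y)$, $\lambda=\delta(r',y)$ and $g=g(\lambda)$, and suppose that $\lambda\le K$. Then
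$$1-g^{-2}\ge\frac{2}{K+1}\cdot\frac{1-\mu^{-2}}{\beta}, \tag{2.2}$$
$$g^2-1\ge\rho\,\frac{\mu^2-1}{\alpha}, \tag{2.3}$$
$$g-g^{-1}\ge\sigma\,\frac{\mu-\mu^{-1}}{\sqrt{\alpha\beta}}. \tag{2.4}$$

**PROOF.** We have $\mu^2=(1-\alpha)/(1-\beta)$ and $\lambda^2=\mu^2\beta/\alpha$. Therefore $1-\mu^{-2}=\beta(1-\lambda^{-2})$ and $\mu^2-1=\alpha(\lambda^2-1)$. With $N=\lambda^2+2K\lambda+1$,
$$\lambda^2(\lambda+K)^2-(K\lambda+1)^2=(\lambda^2-1)N.$$
It follows that
$$1-g^{-2}=\frac{N}{(\lambda+K)^2}\cdot\frac{1-\mu^{-2}}\beta,\qquad g^2-1=\frac N{(K\lambda+1)^2}\cdot\frac{\mu^2-1}\alpha. \tag{2.5}$$
For $1\le\lambda\le K$,
$$\frac N{(\lambda+K)^2}=1-\frac{K^2-1}{(\lambda+K)^2}\ge\frac2{K+1},\qquad \frac N{(K\lambda+1)^2}=1-\frac{K^2-1}{(K+1/\lambda)^2}\ge\rho.$$
This proves (2.2) and (2.3).

For (2.4), take the geometric mean of the two identities (2.5). The coefficient becomes
$$\frac N{(\lambda+K)(K\lambda+1)}=\frac{t+2K}{Kt+K^2+1},\qquad t=\lambda+\frac1\lambda .$$
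It decreases in $t$ and equals $\sigma$ at $t=K+1/K$. ∎

**LEMMA 2.3.** Let $s,s',y,r>0$, and put $p=s'/s$ and $z=r/y$. Suppose that $p$ attains its maximum only at $i$ and its minimum only at $j$, and that
$$z(i)/z(j)\ge p(i)/p(j). \tag{2.6}$$
Then there are $\gamma>0$ and an M-matrix $B$ with $Bs=y$ and $Bs'=\gamma r$.

**PROOF.** By (2.6) we can choose $\gamma>0$ with $\gamma z(i)\ge p(i)$ and $\gamma z(j)\le p(j)$. For each $l$ there are an index $k_l$ and a number $c_l\ge0$ with
$$\gamma z(l)=p(l)+c_l\,\bigl(p(l)-p(k_l)\bigr).$$
Indeed, if $\gamma z(l)>p(l)$ then $l\ne j$, and we take $k_l=j$. If $\gamma z(l)<p(l)$ then $l\neq i$, and we take $k_l=i$. Otherwise we take $c_l=0$. Define
$$(Bx)(l)=y(l)\left[(1+c_l)\frac{x(l)}{s(l)}-c_l\frac{x(k_l)}{s(k_l)}\right].$$
Then $Bs=y$ and $Bs'=\gamma r$. The matrix $\operatorname{diag}(y)^{-1}B\operatorname{diag}(s)$ has non-positive off-diagonal entries and row sums $1$. It is thus strictly diagonally dominant with positive diagonal, and so is an M-matrix [7]. Hence $B$ is one too. ∎

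## 3. CONVERGENCE.

Whenever the vectors involved are positive, we write
$$\alpha_n=\min_i\frac{r_{n+1}(i)}{r_n(i)},\quad \beta_n=\max_i\frac{r_{n+1}(i)}{r_n(i)},\quad \mu_n=\delta(r_n,y_n),\quad\lambda_n=\delta(r_{n+1},y_n).$$
For a linear system, $\mu_n$ measures how far the $n$th step is from pointing at $x^*$.

**THEOREM 3.1.** Let $F(x)=A(x-x^*)$ with $A>0$ nonsingular, and let $K=K(A)$. For every oblique monotone secant sequence, $\mu_0>1$ and the following hold for all $n\ge0$.

(a) We have $r_n>0$ and
$$\beta_0\beta_1\cdots\beta_{n-1}\ge(1-\mu_0^{-2})\left(\frac2{K+1}\right)^n. \tag{3.1}$$
In particular, if $e_{k+1}\le qe_k$ for all large $k$, then $q\ge2/(K+1)$.

(b) In every component,
$$r_n\ge(\mu_0-\mu_0^{-1})\,K^{-3(n+1)/2}\,r_0. \tag{3.2}$$
In particular, $\liminf\|e_n\|^{1/n}\ge K^{-3/2}$.

(c) If $m=2$, then $\liminf\|e_n\|^{1/n}\ge2/(K+1)$.

**PROOF.** The vectors $e_0$ and $s_0$ are non-negative and linearly independent. So $r_0,y_0>0$ and $\mu_0>1$.

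Suppose that $r_n,y_n>0$ and $\mu_n>1$. Then $Ae_{n+1}=r_n-y_n\neq0$. Since $e_{n+1}\ge0$, we get $r_{n+1}>0$. Let
$$a=\frac{\alpha_n}{1-\alpha_n},\qquad b=\frac{\beta_n}{1-\beta_n}.$$
These are the least and greatest components of $r_{n+1}/y_n$, so $b/a=\lambda_n^2$. Apply $H_{n+1}\ge0$ to $ay_n\le r_{n+1}\le by_n$. By (1.2) and (1.3),
$$as_n\le s_{n+1}/\gamma_{n+1}\le bs_n,\qquad\text{and hence}\qquad ay_n\le y_{n+1}/\gamma_{n+1}\le by_n. \tag{3.3}$$
Thus $y_{n+1}>0$. Lemma 2.1(ii) and the triangle inequality give
$$\lambda_n\le\mu_{n+1}\,\delta(y_{n+1},y_n)\le\mu_{n+1}\,\frac{K\lambda_n+1}{K+\lambda_n},$$
that is,
$$\mu_{n+1}\ge g(\lambda_n). \tag{3.4}$$
By Lemma 2.1(i), $\lambda_n\le K$ and $\mu_n\le K$. So Lemma 2.2 applies to $r_n=y_n+r_{n+1}$, and it yields $\mu_{n+1}>1$. By induction all these statements hold for every $n$.

(a) By (3.4) and (2.2),
$$1>1-\mu_n^{-2}\ge\left(\frac2{K+1}\right)^n\frac{1-\mu_0^{-2}}{\beta_0\cdots\beta_{n-1}}.$$
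This is (3.1). The last assertion follows because $e_{k+1}\le qe_k$ implies $\beta_k\le q$.

(b) We first derive an inequality linking three successive residuals. Keep $a,b$ as above. Let $j$ and $i$ be indices at which $r_{n+1}/y_n$ equals $a$ and $b$ respectively. By (3.3),
$$r_{n+1}(j)\ge y_{n+1}(j)\ge\gamma_{n+1}\,a\,y_n(j)=\gamma_{n+1}r_{n+1}(j).$$
Hence $\gamma_{n+1}\le1$, and so $bs_n-s_{n+1}\ge0$. The vector
$$Z=A(bs_n-s_{n+1})=(by_n-r_{n+1})+r_{n+2}$$
satisfies $Z\ge r_{n+2}$, with equality in component $i$. Both $Z$ and $r_{n+2}$ are images under $A$ of nonzero non-negative vectors. Lemma 2.1(i) therefore gives $Z\le K^2r_{n+2}$. Since
$$by_n-r_{n+1}=\frac{\beta_nr_n-r_{n+1}}{1-\beta_n}\ge\beta_nr_n-r_{n+1},$$
we obtain
$$\beta_nr_n\le r_{n+1}+(K^2-1)\,r_{n+2}. \tag{3.5}$$

Fix any index $l$, and put $q_n=r_{n+1}(l)/r_n(l)$ and $h_n=\beta_n/q_n$. By (3.5), $h_n\le1+(K^2-1)q_{n+1}\le K^2$. Consequently
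$$h_nh_{n+1}\le h_{n+1}+(K^2-1)\beta_{n+1}\le2K^2-1.$$
Grouping the factors in pairs, with at most one left over, gives
$$h_0\cdots h_{n-1}\le K(2K^2-1)^{n/2}. \tag{3.6}$$
As $\alpha_k\le q_k$, we have $\alpha_k\beta_k\le q_k^2h_k$. So (3.4) and (2.4) give
$$K\ge\mu_n-\mu_n^{-1}\ge\frac{\sigma^n(\mu_0-\mu_0^{-1})}{q_0\cdots q_{n-1}\,(h_0\cdots h_{n-1})^{1/2}}.$$
With (3.6) this becomes
$$\frac{r_n(l)}{r_0(l)}\ge(\mu_0-\mu_0^{-1})\,K^{-3/2}\left(\frac{\sigma}{(2K^2-1)^{1/4}}\right)^n .$$
Finally,
$$(K\sigma)^4=\left(1+\frac{K^2-1}{2(K^2+1)}\right)^4\ge1+\frac{2(K^2-1)}{K^2+1}\ge\frac{2K^2-1}{K^2}.$$
Thus $\sigma(2K^2-1)^{-1/4}\ge K^{-3/2}$, and (3.2) follows.

(c) With $i,j$ as in (b), (3.3) gives
$$\frac{r_{n+1}(i)}{y_{n+1}(i)}\ge\frac1{\gamma_{n+1}}\ge\frac{r_{n+1}(j)}{y_{n+1}(j)}.$$
Here $i\ne j$, since $\lambda_n\ge\mu_n>1$. If $m=2$, the index $i$ which attains $\beta_n$ therefore also attains $\beta_{n+1}$. So $r_n(i)=\beta_0\cdots\beta_{n-1}r_0(i)$ for one fixed $i$, and (3.1) applies. ∎

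**REMARK 3.1.** If $H_0\ge0$ is nonsingular, then $H_0A>0$ and $s_0=\gamma_0H_0Ae_0$. By Perron's theorem, the sequence is oblique for every $x_0\le x^*$ outside a single half-line. From any such oblique start, no later choice of matrices and step lengths gives finite termination or superlinear convergence within the class.

In the next theorem the Jacobian is allowed to vary.

**THEOREM 3.2.** Let $F$ be continuously differentiable near the order interval $D_0=\{x:x_0\le x\le x^*\}$. Suppose that there are $K>1$ and $\omega\ge0$ such that, for all $x,x'\in D_0$:

(i) $F'(x)>0$;

(ii) $\delta(c,c')\le K$ for every column $c$ of $F'(x)$ and every column $c'$ of $F'(x')$;

(iii) $F'(x')\le\exp(\omega\|x-x'\|)\,F'(x)$.

Let $E=\exp(4\omega\|e_0\|)$, and let $\rho$ be as in (2.1). Then every monotone secant sequence with $s_0\ne0$ satisfies
$$r_n\ge\frac{\rho^n(\mu_0^2-1)-(E-1)}{E\,(K^2-1)}\;r_0,\qquad n\ge0. \tag{3.7}$$

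**PROOF.** Let $A_n$ be the mean of $F'$ on the segment $[x_n,x_{n+1}]$, so that $y_n=A_ns_n$. In the same way $r_n$ is the image of $e_n$ under a mean of $F'$. Condition (ii) consists of the bilinear inequalities $c(i)c'(j)\le K^2c(j)c'(i)$, which persist under averaging and non-negative combination. Hence $K(A_n)\le K$, and $\mu_n,\lambda_n\le K$ whenever they are defined.

Suppose that $s_n\neq0$ and $e_{n+1}\neq0$. The first pair of inequalities in (3.3) holds as before. So $s_{n+1}\ne0$, and
$$\delta(A_ns_{n+1},y_n)\le\frac{K\lambda_n+1}{K+\lambda_n}.$$
Put $\kappa_n=\exp\bigl(\omega(\|s_n\|+\|s_{n+1}\|)\bigr)$. By (iii), $\kappa_n^{-1}A_n\le A_{n+1}\le\kappa_nA_n$, so $\delta(y_{n+1},A_ns_{n+1})\le\kappa_n$. In place of (3.4) we obtain $\kappa_n\mu_{n+1}\ge g(\lambda_n)$.

Let
$$E_n=(\kappa_0\cdots\kappa_{n-1})^2,\qquad Y_n=E_n\,\alpha_0\cdots\alpha_{n-1}\,(\mu_n^2-1).$$
Monotonicity gives $\sum\|s_k\|\le\|e_0\|$, so $E_n\le E$. By (2.3),
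$$\kappa_n^2(\mu_{n+1}^2-1)\ge\rho\,\frac{\mu_n^2-1}{\alpha_n}-(\kappa_n^2-1).$$
Since all $\alpha_k\le1$, it follows that $Y_{n+1}\ge\rho Y_n-(E_{n+1}-E_n)$. Therefore
$$Y_n\ge\rho^n(\mu_0^2-1)-(E-1) \tag{3.8}$$
as long as $e_n\ne0$. For these $n$, (3.7) follows from $r_n\ge\alpha_0\cdots\alpha_{n-1}r_0$ and $\mu_n\le K$.

If $e_n\neq0=e_{n+1}$, then $y_n=r_n$ and $Y_n=0$. By (3.8), the right side of (3.7) is then non-positive from this index on. ∎

**COROLLARY 3.1.** Let $F'$ be Lipschitz continuous near $x^*$ with $F'(x^*)>0$. Fix $\bar\mu>1$ and $C>0$. There are constants $c_1,c_2>0$ such that every monotone secant sequence with $s_0\neq0$, $\mu_0\ge\bar\mu$ and $x_0$ sufficiently near $x^*$ has the following property:
$$\|F(x_n)\|\le C\|F(x_0)\|^2\quad\text{implies}\quad n\ge c_1\log\frac1{\|e_0\|}-c_2 .$$

**PROOF.** Conditions (i)–(iii) hold with fixed $K$ and $\omega$ near $x^*$. Both $E-1$ and $\|r_0\|$ are $O(\|e_0\|)$. So (3.7) gives $\rho^n(\bar\mu^2-1)=O(\|e_0\|)$. ∎

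Thus no fixed number of steps squares the initial residual, whereas $2m$ steps suffice locally for Broyden's unrestricted method [3].

## 4. ALGORITHM.

Let $F(x)=A(x-x^*)$ with $A\ge0$ nonsingular. To construct fast sequences we prescribe the steps first and find the matrices afterwards.

**Step 1.** Choose vectors $s_n>0$ with a finite sum. Put $e_n=\sum_{k\ge n}s_k$ and $x_n=x^*-e_n$.

**Step 2.** For each $n\ge0$ form $p=s_{n+1}/s_n$ and $z=(Ae_{n+1})/(As_n)$.

**Step 3.** Verify that $p$ has a unique largest component $i$ and a unique smallest component $j$, and that $z(i)/z(j)\ge p(i)/p(j)$.

**Step 4.** Take $\gamma_0=1$ and $B_0=\operatorname{diag}(r_0/s_0)$. Obtain $\gamma_{n+1}$ and $B_{n+1}$ from Lemma 2.3, applied to $s_n,s_{n+1},y_n,r_{n+1}$. Put $H_n=B_n^{-1}$.

**REMARK 4.1.** If Step 3 succeeds for every $n$, the result is a monotone secant sequence converging to $x^*$ in which every $B_n$ is an M-matrix. It is oblique, since otherwise $z$ would be constant for $n=0$.

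**REMARK 4.2.** Renumbering the equations permutes the columns of $H_n$ and preserves $H_n\ge0$. Where we renumber below, this matters only for the M-matrix property.

## 5. EXAMPLES.

The first example shows that the constant in Theorem 3.1(a) and (c) is exact for every positive nonsingular matrix.

**THEOREM 5.1.** Let $A>0$ be nonsingular, let $K=K(A)$, and let $2/(K+1)<q<1$. Then $F(x)=A(x-x^*)$ has an oblique monotone secant sequence with $e_{n+1}(l)/e_n(l)\to q$ for every $l$. After a suitable renumbering of the equations, all $B_n$ can be taken to be M-matrices.

**PROOF.** Renumber the equations so that the largest cross ratio is $a_{kk}a_{ll}/(a_{kl}a_{lk})$ for some $k\neq l$. For ease of writing let $k=1$ and $l=2$. Put
$$v=(Ka_{12},a_{11},\eta,\dots,\eta)^T,\qquad d=(1,-1,0,\dots,0)^T,\qquad c=\frac{A(vd)}{Av}.$$
We have $a_{11}v(1)=Ka_{12}v(2)$ and $a_{22}v(2)=Ka_{21}v(1)$. So as $\eta\to0$, both $c(1)$ and $-c(2)$ tend to $(K-1)/(K+1)$, which exceeds $1-q$. Fix $\eta>0$ and $\theta\in(0,1)$ with
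$$c(1)-c(2)>2(1-q\theta). \tag{5.1}$$

For small $\varepsilon>0$ let $s_n=q^nv(1+td)$, where $t=\varepsilon\theta^n$. Summing the geometric series gives
$$p=q\,\frac{1+\theta td}{1+td},\qquad z=\frac q{1-q}\cdot\frac{1+\theta'tc}{1+tc},\qquad 1-\theta'=\frac{1-\theta}{1-q\theta}.$$
The vector $p$ has its unique maximum at $2$ and its unique minimum at $1$. Moreover,
$$\log\frac{p(2)}{p(1)}=2(1-\theta)t+O(t^2),\qquad\log\frac{z(2)}{z(1)}=(1-\theta')\bigl(c(1)-c(2)\bigr)t+O(t^2).$$
By (5.1), Step 3 succeeds for all $n$ once $\varepsilon$ is small. Finally $q^{-n}e_n\to v/(1-q)$. ∎

In higher dimensions the slowest component can change from step to step, and the error in norm can then fall much faster. The next example shows that the exponent $3/2$ in Theorem 3.1(b) is exact.

**THEOREM 5.2.** For every integer $P\ge13$ there is a nonsingular matrix $A>0$ of order $3P$ with $2^P\le K(A)\le1001\cdot2^P$, for which $F(x)=A(x-x^*)$ has an oblique monotone secant sequence with M-matrices $B_n$ and
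$$\lim_{n\to\infty}\|e_n\|^{1/n}\le5\cdot10^6\,K(A)^{-3/2}.$$

**PROOF.** Put
$$L=2^P,\qquad\eta=10^{-3},\qquad\eta'=\eta(1+1/L),\qquad b=2500/L,\qquad a=b/L^2 .$$
Note that $L\ge8192$ and $b\le1/3$. Unknowns and equations are indexed by pairs $(f,l)$, with $f\in\{1,2,3\}$ and $l$ taken modulo $P$. At time $t$, the index $(f,l)$ is said to be in *position* $(f,d)$, where $d\equiv l-t$ and $0\le d<P$.

*The steps.* Define $\chi(f,d)$ by Table 1. Define $\theta(1,0)=\eta$, $\theta(2,0)=1$, $\theta(3,0)=1/2$, and $\theta(f,d)=\eta'$ for $d\ge1$. For the index in position $(f,d)$ at time $t$, let the components of $u_t$ and $v_t$ be
$$u_t=(8a)^t\,8^d\,\chi(f,d),\qquad v_t=\theta(f,d)\,u_t .$$
We take $s_{2t}=v_t$ and $s_{2t+1}=u_t$.

Table 1. Values of $\chi(f,d)$.

| | $d=0$ | $d=1$ | $d\ge2$ |
|---|---|---|---|
| $f=1$ | $L$ | $1$ | $1$ |
| $f=2$ | $L^2$ | $L$ | $1$ |
| $f=3$ | $\eta L$ | $L$ | $\eta/2$ |

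The quotient $u_{t+1}/u_t$ equals $a\chi(f,d-1)/\chi(f,d)$ for $d\ge1$, and $aL^3\chi(f,P-1)/\chi(f,0)$ for $d=0$. This gives Table 2.

Table 2. Values of $u_{t+1}/u_t$, by position at time $t$.

| | $d=0$ | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|---|
| $f=1$ | $b$ | $aL$ | $a$ | $a$ |
| $f=2$ | $aL$ | $aL$ | $aL$ | $a$ |
| $f=3$ | $b/2$ | $\eta a$ | $2aL/\eta$ | $a$ |

No entry exceeds $b\le 1/3$. Hence $w_t=\sum_{k>t}(v_k+u_k)$ satisfies
$$u_{t+1}\le w_t\le3u_{t+1}. \tag{5.2}$$

*The matrix.* In row $(h,t)$ of $A$, the column that is in position $(f,d)$ at time $t$ has the entry $4^{-d}$ if $d\ge1$, and the entry $G_{hf}$ if $d=0$, where
$$G=\begin{pmatrix}1&L^{-2}&L^{-2}\\1&1&1\\1&L^{-1}&\eta^{-1}\end{pmatrix}.$$

Divide row $(h,t)$ entrywise by row $(h',t+k)$, where $0<k<P$, and multiply by $4^k$. In position $(f,d)$ at time $t$ the result is
$$L^2G_{hf}\ \ (d=0),\qquad L^2\ \ (0<d<k),\qquad 1/G_{h'f}\ \ (d=k),\qquad 1\ \ (d>k).$$
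All these numbers lie in $[\eta,L^2/\eta]$. For two rows with the same $t$, inspection of $G$ shows that the largest cross ratio is $L^2/\eta$. Hence
$$L<K(A)\le1000L. \tag{5.3}$$

*Row sums.* Apart from the factor $(8a)^t$, the terms of $(Au_t)(h,t)$ are $2^d\chi(f,d)$, multiplied by $G_{hf}$ when $d=0$. For $h=2$, the terms other than that of position $(2,0)$ sum to less than $2L$, $3L$ and $3L$ for $f=1,2,3$ respectively. So we have, in units of $(8a)^t$:

- In row $(2,t)$, position $(2,0)$ contributes $L^2$, and the others at most $8L$ in all.
- In row $(1,t)$, the sum $W$ is at most $9L$. Positions $(1,0)$, $(2,0)$, $(3,0)$ contribute $L$, $1$, $\eta/L$.
- In row $(3,t)$, the sum is at most $10L$, and position $(3,0)$ contributes $L$.

*Step 3 for $n=2t$.* Here $p=1/\theta$. Its unique maximum $1/\eta$ is at $i=(1,t)$, and its unique minimum $1$ is at $j=(2,t)$. Also $z=A(u_t+w_t)/(Av_t)$. In units of $(8a)^t$, Table 2 and (5.2) give
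$$(Av_t)(i)\le\eta'W+1+\eta\le\eta W+2,\qquad (A(u_t+w_t))(i)\ge W+bL .$$
Therefore
$$\eta z(i)\ge\frac{W+2500}{W+2000}\ge1+\frac{50}L .$$
In the same units $(Av_t)(j)\ge L^2$, and
$$(A(u_t+w_t))(j)\le L^2+8L+3(aL\cdot L^2+8bL)=L^2+8L+27bL\le L^2+17L .$$
So $z(j)\le1+17/L$. Hence $z(i)/z(j)>1/\eta=p(i)/p(j)$.

*Step 3 for $n=2t+1$.* Here $p=v_{t+1}/u_t$ is the entry of Table 2 multiplied by $\theta(f,d-1)$, where $-1$ is read as $P-1$. It equals $\eta'b$ at $i=(1,t)$ and $\eta a/2$ at $j=(3,t+1)$. Every other component lies between $\eta a$ and $\max(\eta'b/2,\,3aL)$, and $\eta'b>8aL$. So both extremes are unique, and $p(i)/p(j)<3L^2$.

Now $z=(Aw_t)/(Au_t)$, and $z(i)\ge bL/W\ge b/9$. In units of $(8a)^{t+1}$ we have $(Aw_t)(j)\le30L$. The diagonal term of row $j$ alone gives $(Au_t)(j)\ge L/(\eta a)$ in these units. So $z(j)\le30\eta a$, and
$$\frac{z(i)}{z(j)}\ge\frac{L^2}{270\eta}>3L^2>\frac{p(i)}{p(j)} .$$

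*Conclusion.* Since $s_{n+2P}=(8a)^Ps_n$, Step 3 involves only $2P$ distinct inequalities on $A$, and all are strict. They persist under a small perturbation of $A$. We choose one that makes $A$ nonsingular and, by (5.3), keeps $A>0$ and $L\le K(A)\le1001L$. Remark 4.1 now supplies the sequence, and
$$\lim\|e_n\|^{1/n}=\sqrt{8a}<142\,L^{-3/2}\le5\cdot10^6\,K(A)^{-3/2}.\qquad∎$$

The third example identifies the non-negative matrices for which the obstruction occurs.

**THEOREM 5.3.** Let $A\ge0$ be nonsingular. Then $F(x)=A(x-x^*)$ has a Q-superlinearly convergent oblique monotone secant sequence with limit $x^*$ if and only if $A$ has a zero entry. In that case, after a suitable renumbering of the equations, all $B_n$ can be taken to be M-matrices.

**PROOF.** Necessity follows from Theorem 3.1(b).

For sufficiency, take a column containing a zero and, for ease of writing, call it the first. It also contains a positive entry. After renumbering the equations, $a_{21}=0<a_{11}$. Put $C=\sum_{l\ge2}a_{1l}/a_{11}$, and let
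$$q_n=2^{-n-1},\qquad\varepsilon_n=\varepsilon4^{-n},\qquad s_n=q_0\cdots q_{n-1}\left(1,\ \varepsilon_n,\ \frac{\varepsilon_n}{1+\varepsilon_n},\dots,\frac{\varepsilon_n}{1+\varepsilon_n}\right)^T .$$
Then $p(1)=q_n$ and $p(2)=q_n/4$, and any other components of $p$ lie strictly between these.

Using $e_{n+1}(1)\ge s_{n+1}(1)+s_{n+2}(1)$, we get
$$z(1)\ge\frac{q_n(1+q_{n+1})}{1+C\varepsilon_n}.$$
The second row of $A$ is nonzero and does not involve the first unknown. Hence
$$z(2)\le\max_{l\ge2}\frac{e_{n+1}(l)}{s_n(l)}\le\frac{(1+\varepsilon_n)\,q_n/4}{1-q_{n+1}/4}.$$
If $\varepsilon>0$ is small enough, then for all $n$
$$(1+q_{n+1})(1-q_{n+1}/4)\ge1+2^{-n-3}\ge(1+C\varepsilon_n)(1+\varepsilon_n).$$
So $z(1)/z(2)\ge4$, and Step 3 succeeds. Since $s_{k+1}\le q_ns_k$ for all $k\ge n$, we have $e_{n+1}\le q_ne_n$ with $q_n\to0$. ∎

**EXAMPLE 5.1.** The test problem in [10] is
$$F(x)(i)=x(i)+\sum_{l}x(l)-(m+1)\quad(i<m),\qquad F(x)(m)=\prod_lx(l)-1,$$
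with root $x^*=(1,\dots,1)^T$. For $m\ge3$ the matrix $F'(x^*)$ is positive and nonsingular, with $K=2$. For oblique monotone secant sequences on the linearized system, the infimum of the componentwise factors is therefore $2/3$. Theorem 3.2 with $\omega=0$ shows that their factor in norm is at least $\rho=13/25$, which for this small $K$ is better than $K^{-3/2}$.

The runs in [10] for $m=5,10,30$ are reported to reach the root in five or six steps. They start from $x_0=x^*/2$ with $\gamma_0=1$, and the last row of $H_0$ is $(0.01,\dots,0.01,0.5)$. This gives
$$x_1(m)=1-2^{-m-1}+\frac{m^2-1}{200}>1 .$$
So these runs overshoot the root at the first step, and they are not monotone secant sequences.

## 6. DISCUSSIONS.

(i) For linear systems with a positive matrix, the linear rate in Theorem 3.1 of [10] cannot be upgraded to a superlinear one. Any hypotheses that produce a superlinearly convergent monotone secant sequence, as those of Theorem 3.3 of [10] are meant to do, force the first step to point exactly at the solution.

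(ii) Each of the three requirements in Definition 2.1 is needed. Without (1.3), a diagonal $H_1\ge0$ gives $x_2=x^*$. Without $H_n\ge0$, so does $H_1=A^{-1}$. Without $x_n\le x^*$, take
$$A=\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad e_0=\begin{pmatrix}3\\1\end{pmatrix},\quad H_0=\operatorname{diag}(2/7,\,2/5),\quad H_1=\tfrac13I,\quad\gamma_0=1,\quad\gamma_1=3.$$
Then $s_0=(2,2)^T$, equation (1.3) holds, and $x_2=x^*$.

(iii) The term $E-1$ in (3.7) cannot be omitted. Let
$$F(\xi,\zeta)=(\xi,\zeta)^T+\tfrac14\bigl(\zeta-\exp\xi+1\bigr)(1,-1)^T,\qquad x^*=0 .$$
The Jacobian is positive for $\xi\le0$, and $F(x)=x$ on the curve $\zeta=\exp\xi-1$. Take $x_0<x_1<0$ on this curve. A positive diagonal $H_0$ leads from $x_0$ to $x_1$, and $\mu_0>1$ because the curve is strictly convex. Yet $H_1=I$ satisfies (1.3) and, with $\gamma_1=1$, gives $x_2=0$. For nonlinear $F$ we therefore claim only (3.7) and Corollary 3.1.

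(iv) The sequences of section 5 use knowledge of $A$ and start from specially chosen points. Their matrices need not arise from Broyden's formula, nor be diagonally dominant without scaling. They show that our bounds are sharp for the class as a whole, while a particular update may be slower.

(v) We have not determined the best factor in norm for an individual matrix with $m\ge3$. By Theorems 3.1, 3.2 and 5.1 it lies between $\max(K^{-3/2},\rho)$ and $2/(K+1)$. Theorem 5.2 shows that it is not a function of $K$ alone.
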